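\documentclass{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ctr}{\mathsf{c}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{Games with Nested Evolving Feasible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Convex Optimization with Nested Evolving Feasible Sets (CONES)}, one decision maker keeps both regret and movement small while its feasible set shrinks. We ask how much more movement is needed when the constraints apply to several players whose losses depend on one another's actions. For convex losses, the worst case increases by only a constant factor. In every Lipschitz convex game of total dimension $d$, with any number of players, we keep the regret of \emph{every} player at $O(1)$ with movement cost $O(\sqrt d\log T)$ over $T$ rounds. For $T\ge d^2$ this is optimal in both $d$ and $T$. The best earlier bounds, for a single player, were $O(T^{1-\beta})$ regret with $O(T^\beta)$ movement. For strongly convex losses, the single-player rate $\sqrt{\log T}$ does not survive interaction. When the interaction is monotone with relative strength $\kappa$, we achieve non-positive total regret with movement cost $O\big((\log T)^{\frac12+\frac1\pi\arctan\kappa}\big)$, and show that no smaller exponent holds in all dimensions.
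\end{abstract}

\section{Introduction}

Convex games are the standard model of constrained decision making by several parties: each one solves a convex program whose objective depends on what the others do. Krishna, Balasundaram and Vaze \cite{KBV} introduced CONES to describe a single party whose constraints tighten over time and who pays for changing its decision. Their leading example is a company facing a regulator. A regulator, however, usually constrains a whole market, and one company's adjustment changes the losses of its competitors. This paper studies that situation.

Formally, there are $n$ players. Player $i$ has a compact convex action set $\cX^i\subset\R^{d_i}$ and a known loss $f_i$ on $\cX=\prod_i\cX^i$ that is convex in its own action $x^i$. In round $t$, non-empty closed convex sets $S_t^i\subseteq S_{t-1}^i$ are revealed, where $S_0^i=\cX^i$. An online algorithm $\cA$, acting as a coordinator, then selects $x_t\in S_t=\prod_iS_t^i$. The \textbf{regret} of player $i$ is
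\begin{equation}\label{eq:regret}
\Reg^i_\cA(t)=\max_{u\in S_t^i}\sum_{\tau=1}^t\big(f_i(x_\tau)-f_i(u,x_\tau^{-i})\big),
\end{equation}
where $x^{-i}$ lists the actions of the other players. The \textbf{total regret} is $\sum_i\Reg^i_\cA(t)$. For a fixed $x_0\in\cX$, the \textbf{movement cost} is
\begin{equation}
M_\cA(T)=\sum_{t=1}^T\|x_t-x_{t-1}\|.
\end{equation}
The case $n=1$ is exactly CONES. Our question is whether interaction between the players increases the movement that is needed for small regret. We are not aware of earlier work on it.

\begin{rem}
If every regret \eqref{eq:regret} is at most $R$, then the empirical distribution of $x_1,\dots,x_t$ is an $R/t$-approximate coarse correlated equilibrium with respect to the deviations that are still permitted.
\end{rem}

\subsection{Related Work}

\textbf{CONES.} For convex $f$, the \textsc{LSP} algorithm of \cite{KBV} has regret $O(T^{1-\beta})$ and movement cost $O(T^\beta)$. Constant regret with $O(\log^2T)$ movement is obtained there for \emph{directional} inputs, and the general convex case is left open. For strongly convex and smooth $f$, the \textsc{Frugal} algorithm of \cite{KBV} has non-positive regret and $O(\log T)$ movement. Sarkar and Chakrabartty \cite{SC} improved this to $O(\sqrt{\log T})$ without smoothness and proved a matching lower bound. We borrow their geometrically growing sublevel sets and their device of freezing the input to exploit a terminal regret guarantee.

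\textbf{Nested convex body chasing (NCBC).} With zero losses, the problem is NCBC. Its Euclidean competitive ratio is $\Omega(\sqrt d)$ by a hypercube construction \cite{FL}, which our convex lower bound repeats. Bubeck et al.\ \cite{BKLLS} obtained $O(\sqrt{d\log d})$ using centroids with a Gaussian weight, and Chen, Liang and Wang \cite{CLW} obtained $O(\sqrt d)$. The idea that a strongly log-concave weight shortens the steps of a centroid comes from \cite{BKLLS}.

\textbf{Learning in games.} With fixed action sets, implicit (``clairvoyant'') multiplicative weights gives every player constant regret \cite{PSS}. Our first algorithm also takes implicit steps. It averages over learning rates as in \cite{KvE}, and chooses the step length together with the step as in \cite{MS}. These works do not consider shrinking sets or movement cost. In the tracking of time-varying variational inequalities \cite{HSG}, the path length of the solutions is a parameter of the guarantee rather than a cost.

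\textbf{Other techniques.} The Fourier argument in Lemma \ref{lem:tele} uses a multiplier of Zames--Falb type \cite{ZF}. The input in Theorem \ref{thm:sclb} follows a Weierstrass curve whose coordinates are reused across scales, as in Assouad's embedding \cite{As}. It is closely related to the vertical curves of dimension greater than two in the Heisenberg group, studied by Antonelli and Young \cite{AY}.

\subsection{Our Contributions}
\begin{enumerate}[leftmargin=*]
\item When the losses are \textbf{convex}, our algorithm \textsc{Foresight} keeps every player's regret at $O(\varepsilon)$ at all times, with movement cost $O(\sqrt d\log(2T/\varepsilon))$ (Theorem \ref{thm:main}). This is the main result. The game need not be zero-sum, monotone or smooth, and the bound does not depend on $n$. Theorem \ref{thm:lb} gives a matching lower bound. Taking $n=1$ answers the question left open in \cite{KBV}.
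\item When the losses are \textbf{strongly convex} and the interaction is monotone with relative strength $\kappa$, our algorithm \textsc{Anchor} has non-positive total regret and movement cost $O(\sqrt d(\log T)^{\alpha(\kappa)})$, where $\alpha(\kappa)=\frac12+\frac1\pi\arctan\kappa$ (Theorem \ref{thm:sc}). Every smaller exponent fails for some fixed zero-sum quadratic game (Theorem \ref{thm:sclb}). In particular, the rate $\sqrt{\log T}$ of \cite{SC} fails for every $\kappa>0$.
\end{enumerate}

\section{Assumptions and Notations}
Norms are Euclidean, $\Pi_S$ is the projection onto $S$, and $\cB(x,r)$ is a closed ball. We write $d=\sum_id_i$, $D_i=\operatorname{diam}\cX^i>0$ and $D=\operatorname{diam}\cX$, so that $D^2=\sum_iD_i^2$. After a translation, $0\in\cX$.

\textbf{Assumption 1 (Convexity)} Each $f_i$ is convex in $x^i$.

\textbf{Assumption 2 (Lipschitzness)} Each $f_i$ is $G$-Lipschitz on $\cX$.

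We extend $f_i$ to $\R^d$ by $f_i(u,y^{-i})=\min_{u'\in\cX^i}\{f_i(u',(\Pi_\cX y)^{-i})+G\|u-u'\|\}$. The \textbf{credit} that the profile $y$ earns player $i$ against a deviation $u$ is
\[
q_i(y,u)=f_i(u,y^{-i})-f_i(y).
\]
It is convex and $G$-Lipschitz in $u$, is $3G$-Lipschitz in $y$, and vanishes at $u=y^i$.

\section{Basic Tradeoff with Games}
Playing a Nash equilibrium of $S_t$ in every round makes all regrets non-positive, but can cost $\Omega(T)$ movement even for $n=1$ \cite{KBV}. The algorithms of \cite{KBV,SC} save movement by using the optimal value $v_t=\min_{S_t}f$. Whenever $v_t$ rises, all past rounds gain the same credit, which pays for later suboptimal actions.

A game has no such value. A cut can move the equilibrium while giving no credit to some players, and one player's suboptimal action can create regret for another. Our algorithms therefore treat credit as a function of the deviation $u$.

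\section{The Losses are Convex}

Fix $T$ and $\varepsilon\in(0,1]$, and set
\[
\delta=\frac{\varepsilon}{8T},\qquad \bar\eta=\frac{4d\log(3/\delta)}{\varepsilon GD},\qquad p_i=\frac{dD_i^2}{D^2},\qquad r_i=4D_i .
\]
Let $\tilde S_t^i=S_t^i+\cB(0,\delta D_i)$ and $\tilde S_t=\prod_i\tilde S_t^i$. The algorithm chooses a virtual action $y_t\in\tilde S_t$ and plays its projection onto $S_t$. For each player it keeps a weight on pairs of a deviation $u$ and a learning rate $\eta$. In the coordinates $(v,\eta)=(\eta u,\eta)$, the domain and the weight are
\[
C_t^i=\{(v,\eta):0<\eta\le\bar\eta,\ v/\eta\in\tilde S_t^i\},\qquad
w_t^i(v,\eta)=\Big(\eta^2-\frac{\|v\|^2}{r_i^2}\Big)^{p_i}\exp\Big(-\eta\sum_{\tau\le t}q_i(y_\tau,v/\eta)\Big).
\]
The set $C_t^i$ is convex. The weight is log-concave on it, because $\sqrt{\eta^2-\|v\|^2/r_i^2}$ is concave and $\eta\,q_i(y,v/\eta)$ is the perspective of a convex function.

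\begin{definition}
For $s\ge0$, let $\nu_{t,y,s}$ be the product over $i$ of the probability densities on $C_t^i$ proportional to $w_{t-1}^i(v,\eta)\,e^{-s\eta q_i(y,v/\eta)}$. The \textbf{center} of such a density $\nu$ is the point $\ctr(\nu)\in\tilde S_t$ with components $\E_\nu[v^i]/\E_\nu[\eta^i]$. We write $K(\nu,\nu')=-\log\int\sqrt{\nu\nu'}$ for the Bhattacharyya distance.
\end{definition}

Thus $\nu_{t,y,s}$ describes the weights as they would be after $s$ more plays of $y$. A \textbf{plan} at time $t$ is a pair $(y,s)\in\tilde S_t\times[1,T]$ such that, with $K=K(\nu_{t,y,0},\nu_{t,y,s})$,
\begin{equation}\label{eq:plan}
y=\ctr(\nu_{t,y,s}),\qquad K\ge\tfrac1{50}\ \text{ if } s<T,\qquad K\le\tfrac1{50}\ \text{ if } s>1 .
\end{equation}
A plan always exists. Indeed, $(y,s)\mapsto\big(\ctr(\nu_{t,y,s}),\,\Pi_{[1,T]}(s+\frac1{50}-K)\big)$ is a continuous map of $\tilde S_t\times[1,T]$ into itself, and Brouwer's theorem gives a fixed point, which satisfies \eqref{eq:plan}.

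\begin{algorithm}[H]
\caption{\textsc{Foresight}}
\begin{algorithmic}[1]
\Require Horizon $T$, tolerance $\varepsilon$.
\State $\ell\gets0$ \Comment{Rounds left in the plan}
\For{$t=1$ \textbf{to} $T$}
\State Observe $S_t$
\If{$\ell=0$ \textbf{or} $y\notin\tilde S_t$} \Comment{A new phase begins}
\State Choose a plan $(y,s)$ at time $t$, and set $\ell\gets\lfloor s\rfloor$
\EndIf
\State $y_t\gets y$, \quad $x_t\gets\Pi_{S_t}(y_t)$, \quad $\ell\gets\ell-1$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bound on the Movement Cost of \textsc{Foresight}}

\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2, for every input, every player $i$ and every $t\le T$,
\[
\Reg^i_{\textsc{Foresight}}(t)\le\varepsilon GD,\qquad\text{and}\qquad M_{\textsc{Foresight}}(T)=O\Big(D\sqrt d\,\log\frac{2T}\varepsilon\Big).
\]
The implied constant is absolute.
\end{theorem}

Section \ref{app:main} contains the proof, which has three steps. First, since $y$ is the center of the weights that it will itself produce, no player's total weight ever exceeds its initial value. This bounds each regret. Second, every completed phase reduces the product of the total weights by a constant factor: either the plan is carried out and the weights change noticeably, or a cut removes the center. Hence there are only logarithmically many phases. Third, the factor $(\eta^2-\|v\|^2/r_i^2)^{p_i}$ ensures that the center moves only $O(D/\sqrt d)$ for each such reduction.

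\begin{rem}
We make no claim of computational efficiency. At $t=1$, the regret bound already says that $x_1$ is an approximate Nash equilibrium of an arbitrary convex game.
\end{rem}

\subsection{Lower Bound on the Movement Cost for Any Algorithm}

\begin{theorem}\label{thm:lb}
Let $n=1$, $d\ge2$, $\cX=[-1,1]^{d-1}\times[0,1]$, and let the loss be the last coordinate. Let $R\ge1$ and $T\ge100(d+R)$. If a possibly randomized algorithm $\cA$ has expected regret at most $R$ at time $T$ on every input, then on some input
\[
\E M_\cA(T)=\Omega\Big(D\sqrt d\,\log\frac{T}{d+R}\Big).
\]
\end{theorem}

The proof is in Section \ref{app:lb}. By Theorems \ref{thm:main} and \ref{thm:lb}, the minimax movement cost for regret $GD$ is $\Theta(D\sqrt d\log T)$ for large $T\ge d^2$, both for a single convex loss and for arbitrary convex games.

\section{The Losses are Strongly Convex}

\begin{definition}
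Let $\mu>0$ and $\kappa\ge0$. A game is a \textbf{$(\mu,\kappa)$-game} if $f_i(x)=g_i(x^i)+h_i(x)$, where $g_i$ is continuous and $\mu$-strongly convex, $h_i$ is convex and differentiable in $x^i$, and $F=(\nabla_{x^i}h_i)_{i\le n}$ satisfies
\[
\langle F(x)-F(y),x-y\rangle\ge0,\qquad\|F(x)-F(y)\|\le\kappa\mu\|x-y\|\qquad(x,y\in\cX).
\]
We put $\beta=1-\frac2\pi\arctan\kappa\in(0,1]$ and $\alpha(\kappa)=1-\beta/2$.
\end{definition}

Strongly convex CONES has $\kappa=0$. The zero-sum game $g_1(x^1)+\langle x^1,Ax^2\rangle-g_2(x^2)$ has $\kappa=\|A\|/\mu$. With $g(x)=\sum_ig_i(x^i)$, define
\[
q(x,u)=g(u)-g(x)+\langle F(x),u-x\rangle,\qquad V=\max_{x,u\in\cX}q(x,u).
\]
Convexity of $h_i$ gives $q(x,u)\le\sum_iq_i(x,u^i)$. The total regret at time $t$ is therefore at most $-\min_{u\in S_t}\sum_{\tau\le t}q(x_\tau,u)$.

The \textbf{equilibrium} of $S_t$ is a fixed point $z$ of the continuous map $x\mapsto\arg\min_{u\in S_t}q(x,u)$. Since $q(z,z)=0$ and $q(z,\cdot)$ is $\mu$-strongly convex,
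\begin{equation}\label{eq:growth}
q(z,u)\ge\tfrac\mu2\|u-z\|^2\qquad\text{for all }u\in S_t .
\end{equation}

\textsc{Anchor} splits time into blocks $e=1,2,\dots$ of length $2^{\lfloor(e-1)/m\rfloor}$, for an integer $m$ that depends only on $\kappa$. Within a block it replaces the game by the single objective $q(z,\cdot)$, where $z$ is the equilibrium at the start of the block. It uses the deterministic algorithm \textsc{Chase} of \cite[Theorem 1.1]{CLW}. Started at $x$ and given nested closed convex sets $Y_1\supseteq\dots\supseteq Y_k\neq\emptyset$, \textsc{Chase} picks a point of each set online and moves $O(\sqrt d)\operatorname{dist}(x,Y_k)$ in total.

\begin{algorithm}[H]
\caption{\textsc{Anchor}}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Observe $S_t$; if $t$ begins a block, let $z$ be the equilibrium of $S_t$
\State $L_t\gets\inf\{4^j:j\in\mathbb Z,\ 4^j\ge\min_{u\in S_t}q(z,u)\}$
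\If{$L_t=0$}
\State $x_t\gets z$ \Comment{Feasible by \eqref{eq:growth}}
\Else
\State If $L_t\ne L_{t-1}$, restart \textsc{Chase} at $x_{t-1}$
\State $x_t\gets$ the response of \textsc{Chase} to $\{x\in S_t:q(z,x)\le L_t\}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bound on the Movement Cost of \textsc{Anchor}}

\begin{theorem}\label{thm:sc}
There is $m=m(\kappa)$ such that, in every $(\mu,\kappa)$-game, for every input and every $T$,
\[
\sum_i\Reg^i_{\textsc{Anchor}}(T)\le0,\qquad\text{and}\qquad M_{\textsc{Anchor}}(T)\le D+O_\kappa\Big(\sqrt{dV/\mu}\;(\log 2T)^{\alpha(\kappa)}\Big).
\]
\end{theorem}

The proof is in Section \ref{app:sc}. For $\kappa=0$, the credits between successive equilibria telescope. For $\kappa>0$, the sum of $N$ successive credits can exceed the credit between the endpoints, but only by a factor $O_\kappa(N^{1-\beta})$. Since this factor is $o(N)$, each block is paid for by the $m$ blocks before it. Applying the same estimate to all $O(\log T)$ blocks gives the exponent.

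\subsection{Lower Bound on the Movement Cost for Any Algorithm}

\begin{theorem}\label{thm:sclb}
Let $\kappa>0$ and $\alpha'<\alpha(\kappa)$. There are a two-player zero-sum $(1,\kappa)$-game with quadratic losses and constants $c,C>0$, all depending only on $\kappa$ and $\alpha'$, with the following property. Let $R\ge1$ and $T\ge CR$. If a possibly randomized algorithm $\cA$ has expected total regret at most $R$ at time $T$ on every input, then on some input
\[
\E M_\cA(T)\ge c\,\big(\log(T/R)\big)^{\alpha'} .
\]
For every $\kappa>0$, this holds for some $\alpha'>1/2$ with $d_1=d_2=3$.
\end{theorem}

The proof is in Section \ref{app:sclb}. The equilibria in the input follow a curve that winds in the same direction at every scale. The area that it sweeps out takes the place of the rise in the optimal value.

\section{Conclusion}
We extended CONES to convex games and showed that $\Theta(\sqrt d\log T)$ movement is necessary and sufficient to keep every player's regret bounded. With strong convexity and monotone interaction, the best exponent of $\log T$ valid in all dimensions is $\frac12+\frac1\pi\arctan\kappa$. Two questions remain in the latter case. Theorem \ref{thm:sc} controls the total regret, and we do not know whether its rate is possible for individual regrets. Also, the dimension in Theorem \ref{thm:sclb} grows as $\alpha'\to\alpha(\kappa)$, so the exponent in each fixed dimension is undetermined.

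\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use three standard facts about a log-concave probability density and a linear function $\psi$.
\begin{enumerate}[label=(F\arabic*),nosep]
\item Every closed half-space containing the mean has probability at least $1/e$ (Gr\"unbaum's inequality, see \cite{LV}).
\item If $\operatorname{Var}\psi\le\sigma^2$ with $\sigma>0$, then $\Pr(|\psi-\E\psi|\ge a\sigma)\le e^{1-a}$ for $a\ge0$ \cite{LV}. If $\psi\ge0$ on the support, then $\E\psi^2\le2(\E\psi)^2$ \cite{KPB}.
\item If the density is proportional to $e^{-U-W}$ on a convex set, with $\nabla^2U\succ0$ and $W$ convex, then $\operatorname{Var}\psi\le\E\langle(\nabla^2U)^{-1}\nabla\psi,\nabla\psi\rangle$ (the Brascamp--Lieb inequality \cite{BL}).
\end{enumerate}

\begin{lemma}\label{lem:stable}
Let $\nu,\nu'$ be any two densities of the form $\nu_{t,y,s}$, possibly with different $t,y,s$, and let $K=K(\nu,\nu')$. Then
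\[
\|\ctr(\nu)-\ctr(\nu')\|=O\Big(\frac D{\sqrt d}\,(\sqrt K+K)\Big).
\]
\end{lemma}

\begin{proof}
Since the densities are products, $K=\sum_iK_i$, where $K_i\ge0$ is the distance between the $i$th factors. Also $r_i/\sqrt{p_i}=4D/\sqrt d$ and $\big(\sum_i(\sqrt{K_i}+K_i)^2\big)^{1/2}\le\sqrt K+K$. It therefore suffices to prove the bound $O\big(\frac r{\sqrt p}(\sqrt K+K)\big)$ for one factor, and we drop the index $i$.

Let $c\neq c'$ be the two centers, labelled so that $\E_{\nu'}\eta\ge\E_\nu\eta$. Let $\omega$ be the unit vector along $c'-c$, and put $\psi=\langle\omega,v-\eta c\rangle$. Then $\E_\nu\psi=0$ and
\[
M:=\E_{\nu'}\psi=\|c'-c\|\,\E_{\nu'}\eta .
\]
Use the coordinates $(\xi,\eta)=(v/r,\eta)$, in which $\|\nabla\psi\|^2\le2r^2$. The eigenvalues of the Hessian of $-\log(\eta^2-\|\xi\|^2)$ are among $2/(\eta\pm\|\xi\|)^2$ and $2/(\eta^2-\|\xi\|^2)$, so they are at least $1/(2\eta^2)$. By (F3), the variance of $\psi$ under either density is at most $4r^2/p$ times the second moment of $\eta$. By (F2), both variances are at most
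\[
\sigma^2:=\frac{8r^2}{p}(\E_{\nu'}\eta)^2 .
\]
It remains to show that $M=O(\sigma(\sqrt K+K))$.

If $K\le1/8$, then $h:=\|\sqrt\nu-\sqrt{\nu'}\|_{L^2}\le\sqrt{2K}\le1/2$. By Cauchy--Schwarz,
\[
M=\int\psi\,(\sqrt{\nu'}-\sqrt\nu)(\sqrt{\nu'}+\sqrt\nu)\le h(2\sigma+M),
\]
so $M\le4\sigma\sqrt{2K}$. If $K>1/8$, split $\int\sqrt{\nu\nu'}$ at $\psi=M/2$ and apply (F2):
\[
e^{-K}\le\sqrt{\nu(\psi\ge M/2)}+\sqrt{\nu'(\psi<M/2)}\le2e^{1/2-M/(4\sigma)}.
\]
Hence $M\le4\sigma(K+2)=O(\sigma K)$.
\end{proof}

Let $Z_t^i=\int_{C_t^i}w_{t-1}^i$ and $Z_t=\prod_iZ_t^i$. Let $\bar y_t=\ctr(\nu_{t,y,0})$, which does not depend on $y$.

\begin{lemma}\label{lem:phase}
Consider a phase that begins at time $t$ with plan $(y,s)$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every round $\tau$ of the phase and every $i$, $\int_{C_t^i}w_\tau^i\le Z_t^i$.
\item If the next phase begins at $t'\le T$, then $\Delta:=\log(Z_t/Z_{t'})\ge1/50$, and
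\[
\|y-\bar y_t\|+\|\bar y_{t'}-\bar y_t\|=O(D\Delta/\sqrt d).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le k\le s$, write $\nu_k=\nu_{t,y,k}$,
\[
\Phi^i(k)=\int_{C_t^i}w_{t-1}^i\,e^{-k\eta q_i(y,v/\eta)},\qquad\Phi(k)=\prod_i\Phi^i(k).
\]
Each $\log\Phi^i$ is convex. Let $K=K(\nu_0,\nu_s)=\sum_iK_i$.

(a) Since $y=\ctr(\nu_s)$, Jensen's inequality for the perspective function gives
\[
\E_{\nu_s}\big[\eta^iq_i(y,v^i/\eta^i)\big]\ge\E_{\nu_s}[\eta^i]\;q_i(y,y^i)=0 .
\]
Applying Jensen's inequality again,
\[
e^{-K_i}\sqrt{\Phi^i(0)\Phi^i(s)}=\Phi^i(s/2)=\Phi^i(s)\,\E_{\nu_s}e^{s\eta^iq_i(y,v^i/\eta^i)/2}\ge\Phi^i(s).
\]
Thus $\Phi^i(s)\le e^{-2K_i}\Phi^i(0)$. By log-convexity,
\begin{equation}\label{eq:drop}
\Phi^i(k)\le e^{-2K_ik/s}\,Z_t^i\qquad(0\le k\le s),
\end{equation}
which proves (a).

(b) Let $k=t'-t\ge1$. We claim that $\Delta\ge\max\{K,1/50\}$.

\emph{Case 1: $k=\lfloor s\rfloor$.} Since $t'\le T$, we have $s<T$, so $K\ge1/50$. Since $k\ge s/2$, \eqref{eq:drop} gives $Z_{t'}\le\Phi(k)\le e^{-K}Z_t$.

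\emph{Case 2: $k<\lfloor s\rfloor$.} Then $s>1$, so $K\le1/50$. Moreover, $y^i\notin\tilde S_{t'}^i$ for some $i$. Choose $\omega$ with $\langle\omega,u-y^i\rangle>0$ on $\tilde S_{t'}^i$. The half-space $\langle\omega,v^i-\eta^iy^i\rangle\le0$ contains the mean of $\nu_s$ and misses $C'=\prod_jC_{t'}^j$. By (F1), $\nu_s(C')\le1-1/e$. The total variation distance between $\nu_0$ and $\nu_s$ is at most $\sqrt{1-e^{-2K}}\le1/5$, so $\nu_0(C')\le1-1/e+1/5<5/6$. H\"older's inequality and \eqref{eq:drop} now give
\[
Z_{t'}\le\big(\Phi(0)\nu_0(C')\big)^{1-k/s}\big(\Phi(s)\nu_s(C')\big)^{k/s}\le\tfrac56Z_t .
\]
This proves the claim.

Next, $K(\nu_0,\nu_k)=\frac12\log\Phi(0)+\frac12\log\Phi(k)-\log\Phi(k/2)$ is non-decreasing in $k$, because $\log\Phi$ is convex. Hence $K(\nu_0,\nu_k)\le K\le\Delta$. The density $\nu_{t',y,0}$ is $\nu_k$ conditioned on $\prod_jC_{t'}^j$, so
\[
K(\nu_k,\nu_{t',y,0})=\tfrac12\log(\Phi(k)/Z_{t'})\le\Delta .
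\]
Apply Lemma \ref{lem:stable} to the pairs $(\nu_0,\nu_s)$, $(\nu_0,\nu_k)$ and $(\nu_k,\nu_{t',y,0})$, and use $\sqrt\Delta\le8\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step A: A lower bound on the weight.} Fix $i$, $t\le T$, $t_0\in\{t-1,t\}$ and $u^\star\in S_t^i$. Put
\[
B=\sum_{\tau\le t_0}q_i(y_\tau,u^\star)+TG\delta D,\qquad m_i=2p_i+d_i+1 .
\]
Under the substitution $v=\eta u$, the measure $w_0^i\,dv\,d\eta$ becomes $\eta^{m_i-1}(1-\|u\|^2/r_i^2)^{p_i}\,du\,d\eta$. We have $\cB(u^\star,\delta D_i)\subseteq\tilde S_t^i\subseteq\tilde S_1^i\subseteq\cB(0,2D_i)$. On the larger ball, $3/4\le1-\|u\|^2/r_i^2\le1$. On the smaller ball, $\sum_{\tau\le t_0}q_i(y_\tau,u)\le B$. Therefore
\begin{equation}\label{eq:mass}
\frac1{Z_1^i}\int_{C_t^i}w_{t_0}^i\ \ge\ \Big(\frac\delta2\Big)^{d_i}\Big(\frac34\Big)^{p_i}\int_0^1m_i\theta^{m_i-1}e^{-\theta\bar\eta B}\,d\theta .
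\end{equation}

\textbf{Step B: Regret.} Take $t_0=t$. By nestedness and Lemma \ref{lem:phase}(a), applied to successive phases, the left side of \eqref{eq:mass} is at most $1$. Suppose $B\le0$. The density $m_i\theta^{m_i-1}$ has mean at least $1/2$, so the right side is at least $(\delta/3)^de^{-\bar\eta B/2}$. Thus, whatever the sign of $B$,
\[
-B\le\frac{2d\log(3/\delta)}{\bar\eta}=\frac{\varepsilon GD}2 .
\]
Since $\|x_\tau-y_\tau\|\le\delta D$, we get $-\sum_{\tau\le t}q_i(x_\tau,u^\star)\le-B+4TG\delta D\le\varepsilon GD$.

\textbf{Step C: Movement.} Let the last phase begin at time $t$, and take $t_0=t-1$. We have $B\le3TGD$. Restricting the integral in \eqref{eq:mass} to $\theta\le(3\bar\eta TGD)^{-1}$ shows that it is at least $e^{-1}(3\bar\eta TGD)^{-m_i}$. Since $\sum_ip_i=d$, $n\le d$ and $\sum_im_i\le4d$,
\[
\log\frac{Z_1}{Z_t}\le d\log\frac3\delta+d+4d\log(3\bar\eta TGD)=O\Big(d\log\frac{2dT}\varepsilon\Big).
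\]
The left side is the sum of $\Delta$ over all phases but the last. Consecutive plans $y,y'$, chosen at times $\tau,\tau'$, satisfy
\[
\|y'-y\|\le\|y-\bar y_\tau\|+\|\bar y_\tau-\bar y_{\tau'}\|+\|\bar y_{\tau'}-y'\|.
\]
Lemma \ref{lem:phase}(b) bounds all these terms except the final one of the last transition, which is at most $3D$. The virtual path therefore has length $O(D\sqrt d\log(2dT/\varepsilon))$. The projections and the first move add at most $2T\delta D+D\le2D$. If $T\ge\sqrt d$, this is the stated bound. Otherwise the movement cost is at most $TD\le D\sqrt d$.
\end{proof}

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}
\begin{proof}
Write $x(j)$ for the $j$th coordinate, and let $m=d-1$. Let $N\ge1$ be the largest integer with $N10^{N+1}(d+R)\le T$. The input has $N$ periods of $m$ steps each. A step of period $k$ lasts $\tau_k=10^k\lceil NR/m\rceil$ rounds, so all periods end by time $T$. Draw independent uniform signs $\sigma_{kj}$. In step $j$ of period $k$, present
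\[
\Big\{x\in\cX:\ N\,x(d)\ge k-1+\max_{l\le j}\frac{1-\sigma_{kl}\,x(l)}2\Big\},
\]
and repeat the last set until time $T$. These sets are convex and nested, and the optimal value in period $k$ is $(k-1)/N$.

Fix $k$, and consider the input that is frozen at the end of period $k$. The algorithm behaves identically on both inputs up to that point. On the frozen input, later rounds contribute non-negative regret, and a round of period $l<k$ contributes at least $-(k-l)/N$. Writing $j(t)$ for the step containing round $t$, the regret guarantee gives
\[
\E\sum_{t\in\text{period }k}\big(1-\sigma_{k\,j(t)}\,x_t(j(t))\big)\le2NR+2m\sum_{l<k}(k-l)\tau_l\le\frac{m\tau_k}2 ,
\]
where we used $\sum_{a\ge1}a10^{-a}<1/8$.

The action $x^-$ played just before step $j$ is independent of $\sigma_{kj}$, so $\E[\sigma_{kj}x^-(j)]=0$. The expected movement during that step is therefore at least $\E[\sigma_{kj}x_t(j)]$, for each of its rounds $t$. Averaging over these rounds and summing over $j$, the expected movement in period $k$ is at least $m/2$. Hence some choice of signs gives $\E M_\cA(T)\ge Nm/2\ge ND\sqrt d/8$. Finally, $N=\Omega(\log\frac T{d+R})$.
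\end{proof}

\section{Proof of Theorem \ref{thm:sc}}\label{app:sc}

Call a sequence $z_0,\dots,z_N\in\cX$ a \textbf{chain} if $q(z_j,z_k)\ge\frac\mu2\|z_j-z_k\|^2$ for all $j<k$. By \eqref{eq:growth}, the equilibria of nested sets, followed by any point of the last set, form a chain. Expanding the definition of $q$ gives, for all $x,u,z$,
\begin{equation}\label{eq:three}
q(x,u)=q(z,u)-q(z,x)+\langle F(x)-F(z),u-x\rangle .
\end{equation}

\begin{lemma}\label{lem:three}
If $(z,x)$ and $(z,u)$ are chains, then
\[
\tfrac12q(z,u)-2(1+\kappa)^2q(z,x)\le q(x,u)\le(1+\kappa^2)\,q(z,u).
\]
\end{lemma}
\begin{proof}
Put $a=q(z,x)$ and $b=q(z,u)$. Then $0\le\langle F(x)-F(z),x-z\rangle\le2\kappa a$ and $|\langle F(x)-F(z),u-z\rangle|\le2\kappa\sqrt{ab}$. Substitute these into \eqref{eq:three}. Use $2\kappa\sqrt{ab}\le b/2+2\kappa^2a$ for the lower bound, and $2\kappa\sqrt{ab}\le a+\kappa^2b$ for the upper bound.
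\end{proof}

\begin{lemma}\label{lem:tele}
With $C_\kappa=12(1+\kappa)^3/\beta$, every chain satisfies
\[
\sum_{j=0}^{N-1}q(z_j,z_{j+1})\le C_\kappa N^{1-\beta}q(z_0,z_N).
\]
\end{lemma}
\begin{proof}
If $\kappa=0$, the sum telescopes, so let $\kappa>0$. Write $(1-\zeta)^\beta=1-\sum_{k\ge1}a_k\zeta^k$, where $a_k>0$, $a_1=\beta$ and $\sum_ka_k=1$. The tails $A_j=\sum_{k>j}a_k$ are the coefficients of $(1-\zeta)^{\beta-1}$. Hence
\begin{equation}\label{eq:tails}
\sum_{j=0}^{N-1}A_j=\prod_{k=1}^{N-1}\Big(1+\frac{1-\beta}k\Big)\le3N^{1-\beta}.
\end{equation}
Set $z_j=z_N$ for $j<0$ and for $j>N$. Put $y_j=z_j-z_N$, $r_j=F(z_j)-F(z_N)$ and $\varphi_j=-q(z_N,z_j)$. All three vanish unless $0\le j<N$. By \eqref{eq:three} with $z=z_N$,
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\sum_{k\ge1}a_k\,q(z_j,z_{j+k})=\sum_{j\ge0}A_j\varphi_j-P,\qquad P=\sum_j\Big\langle r_j,\ y_j-\sum_ka_ky_{j+k}\Big\rangle .
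\end{equation}

We bound $-P$ by Fourier analysis. Let $\hat y(\xi)=\sum_jy_je^{-\ii j\xi}$ and $\Psi(\xi)=(1-e^{\ii\xi})^\beta$. Parseval's identity gives $P=\frac1{2\pi}\int_{-\pi}^\pi\Psi\;\overline{\hat r}\cdot\hat y\,d\xi$. For any summable $b_k\ge0$, it also gives
\[
\cE_b(r,y):=\frac12\sum_{j\in\mathbb Z}\sum_{k\ge1}b_k\langle r_j-r_{j+k},y_j-y_{j+k}\rangle=\frac1{2\pi}\int_{-\pi}^\pi\sum_kb_k(1-\cos k\xi)\;\overline{\hat r}\cdot\hat y\,d\xi .
\]
Thus $\re\Psi=\sum_ka_k(1-\cos k\xi)$ contributes $\cE_a(r,y)$ to $P$, and this is non-negative because $F$ is monotone.

For the imaginary part, let $\gamma=\pi\beta/2$, so that $\kappa=\cot\gamma$. For $0<\xi\le\pi$ and $\rho=2\sin(\xi/2)$, we have $\Psi=\rho^\beta e^{-\ii(\gamma-\beta\xi/2)}$. Therefore
\[
\re\Psi-\kappa|\im\Psi|=\rho^\beta\,\frac{\sin(\beta\xi/2)}{\sin\gamma}\ge\frac\rho2\cdot\frac{\beta\rho}2=\frac\beta2(1-\cos\xi).
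\]
Take $b_1=\beta/2$ and $b_k=a_k$ for $k\ge2$. By symmetry in $\xi$, $\kappa|\im\Psi|\le\sum_kb_k(1-\cos k\xi)$ everywhere. Cauchy--Schwarz and the Lipschitz bound on $F$ give
\[
-P\le\frac1\kappa\sqrt{\cE_b(r,r)\,\cE_b(y,y)}\le\mu\,\cE_b(y,y)\le\sum_{j\ge0}\sum_{k\ge1}b_k\,q(z_j,z_{j+k})+\frac\mu2\sum_{l\ge0}A_l\|y_l\|^2 .
\]
The last step uses the chain property for the terms with $j\ge0$, and its final sum bounds the terms with $j<0$. Substituting into \eqref{eq:sum},
\[
\frac\beta2\sum_{j=0}^{N-1}q(z_j,z_{j+1})\le\sum_{j=0}^{N-1}A_j\Big(\varphi_j+\frac\mu2\|y_j\|^2\Big).
\]
Since $\varphi_j=q(z_j,z_N)+\langle r_j,y_j\rangle$, each bracket is at most $2(1+\kappa)q(z_j,z_N)$. By Lemma \ref{lem:three}, this is at most $2(1+\kappa)^3q(z_0,z_N)$. Now apply \eqref{eq:tails}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sc}]
Choose $m$ with $m\ge32(1+\kappa)^2C_\kappa(m+2)^{1-\beta}$, which is possible because $\beta>0$. Fix $T$ and $u\in S_T$. Let $T$ lie in block $E$, so that $E\le m(1+\log_2T)$. Let $n_e$ be the number of rounds of block $e$ up to time $T$, and let $z_e$ be the equilibrium at its start. Put $z_{E+1}=u$ and $Q_e=q(z_e,z_{e+1})$. Then $z_1,\dots,z_{E+1}$ is a chain. In each round $t\le T$ of block $e$ we have $z_{e+1}\in S_t$, so
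\begin{equation}\label{eq:level}
q(z_e,x_t)\le L_t\le4Q_e .
\end{equation}

\textbf{Step A: Regret.} Each block $e\le m$ has one round, in which $x_t=z_e$. By Lemma \ref{lem:three} and \eqref{eq:level},
\[
\sum_{t\le T}q(x_t,u)\ge\frac12\sum_{e\le E}n_e\,q(z_e,u)-8(1+\kappa)^2\sum_{m<j\le E}n_jQ_j .
\]
With $e'=\min\{e+m,E\}$, apply Lemma \ref{lem:tele} to the chain $z_e,\dots,z_{e'+1},u$. This gives $\sum_{j=e}^{e'}Q_j\le C_\kappa(m+2)^{1-\beta}q(z_e,u)$. For $j>m$, the $m$ blocks before block $j$ are complete, and each has length at least $n_j/2$. Hence
\[
\frac12\sum_{e\le E}n_e\,q(z_e,u)\ge\frac m{4C_\kappa(m+2)^{1-\beta}}\sum_{m<j\le E}n_jQ_j .
\]
By the choice of $m$, $\sum_{t\le T}q(x_t,u)\ge0$. Since $u$ was arbitrary, the total regret is non-positive.

\textbf{Step B: Movement.} Within block $e$, the level $L_t$ is non-decreasing. During a run of \textsc{Chase} at level $L$, the starting point and all requested sets lie in $\cB(z_e,\sqrt{2L/\mu})$, by \eqref{eq:growth}. The run therefore costs $O(\sqrt{dL/\mu})$. The levels are distinct powers of $4$ that are at most $4Q_e$, so all runs together cost $O(\sqrt{dQ_e/\mu})$. The move to $z_{e+1}$ costs $O(\sqrt{Q_e/\mu})$. By Cauchy--Schwarz and Lemma \ref{lem:tele},
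\[
\sum_{e\le E}\sqrt{Q_e}\le\Big(E\sum_{e\le E}Q_e\Big)^{1/2}\le\sqrt{C_\kappa V}\,E^{1-\beta/2}.
\]
The first move costs at most $D$, and the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:sclb}}\label{app:sclb}

Identify $\R^{2m+1}$ with $\mathbb C^m\times\R$, and let $J(z,h)=(\ii z,0)$, which is skew-symmetric. Both players act in $\cB(0,2)$, with losses
\[
f_1(x)=-f_2(x)=\tfrac12\|x^1\|^2-\tfrac12\|x^2\|^2+\kappa\langle Jx^2,x^1\rangle .
\]
This is a $(1,\kappa)$-game with $g_i=\frac12\|\cdot\|^2$ and $F(x)=\kappa(Jx^2,Jx^1)$. Here $q(x,u)=\sum_iq_i(x,u^i)=-q(u,x)$. Moreover,
\[
q\big((p,p),u\big)=q_0(p,u^1)+q_0(p,u^2),\qquad\text{where}\quad q_0(p,p')=\tfrac12\|p'\|^2-\tfrac12\|p\|^2+\kappa\langle Jp,p'\rangle .
\]

\begin{lemma}\label{lem:curve}
For every $\theta\in(\beta,1)$ there are $m$ and $c_1,C_1>0$ such that, for every $N\ge1$, some points $p_0,\dots,p_N\in\cB(0,2)$ satisfy
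\[
\tfrac12\|p_j-p_k\|^2\le q_0(p_j,p_k)\le C_1(k-j)N^{-\theta}\quad(j<k),\qquad\|p_{k+1}-p_k\|^2\ge c_1N^{-\theta}.
\]
For $\theta$ sufficiently close to $1$, one can take $m=1$.
\end{lemma}

\begin{proof}
\textbf{Step A: The curve.} Fix $b>1$, and let $\omega_k=b^k$. With $\mathbf e_0,\dots,\mathbf e_{m-1}$ the standard basis of $\mathbb C^m$, define
\[
u_k(t)=\omega_k^{-\theta/2}e^{\ii\omega_kt},\qquad z(t)=\sum_{k\ge0}u_k(t)\,\mathbf e_{k\bmod m},\qquad H(t)=\sum_{\substack{0\le k<l\\ k\equiv l\ (\mathrm{mod}\ m)}}\im\big(\overline{u_k(t)}\,u_l(t)\big).
\]
For $s<t$, write $\tau=t-s$, and let $\Delta$ denote the increment from $s$ to $t$. Put
\[
W(\tau)=\sum_{k\ge0}\omega_k^{-\theta}\min\{2,\omega_k\tau\},\qquad\epsilon=\frac1{b^{m\theta/2}-1},\qquad A(s,t)=\im\big(\overline{z(s)}\cdot z(t)\big)-\Delta H .
\]
We have $|\Delta u_k|\le\omega_k^{-\theta/2}\min\{2,\omega_k\tau\}$. Summing geometric series gives $W(\tau)=O(\tau^\theta)$ and $\sum_k|\Delta u_k|=O(\tau^{\theta/2})$, with constants depending only on $b$ and $\theta$. In particular, $z$ and $H$ are bounded and $\theta/2$-H\"older.

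Expand $A(s,t)$ and $\frac12\|\Delta z\|^2$ in the $u_k$. The diagonal terms are $\omega_k^{-\theta}\sin\omega_k\tau$ and $\omega_k^{-\theta}(1-\cos\omega_k\tau)$, respectively. A pair $k<l$ in the same coordinate contributes $-\im\big(\overline{\Delta u_k}\,(u_l(s)+u_l(t))\big)$ to the first quantity and $\re(\overline{\Delta u_k}\,\Delta u_l)$ to the second. In each case, the pairs contribute at most $2\epsilon W(\tau)$ in absolute value. Thus $A(s,t)=O(\tau^\theta)$ and, with $\chi(x)=\kappa\sin x-(1-\cos x)$,
\begin{equation}\label{eq:area}
\kappa A(s,t)-\tfrac12\|\Delta z\|^2\ge\sum_{k\ge0}\omega_k^{-\theta}\chi(\omega_k\tau)-2(1+\kappa)\epsilon W(\tau).
\end{equation}

\textbf{Step B: The parameters.} We choose them so that $\epsilon\le1/6$ and, for some $c_0,\tau_0\in(0,1]$, the right side of \eqref{eq:area} is at least $c_0\tau^\theta$ whenever $\tau\le\tau_0$. Since $\theta>\beta$,
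\[
\int_0^\infty\chi(x)\,x^{-1-\theta}\,dx=\frac{\Gamma(1-\theta)}\theta\Big(\kappa\sin\frac{\pi\theta}2-\cos\frac{\pi\theta}2\Big)>0 .
\]
In the variable $\log x$, the integrand is continuous and decays exponentially at both ends. The Riemann sums $\log b\,\sum_{k\in\mathbb Z}(\omega_k\tau)^{-\theta}\chi(\omega_k\tau)$ therefore converge to the integral as $b\downarrow1$, uniformly in $\tau$. Fix $b$ for which they are all at least half of it. The terms with $k<0$ contribute $O(\tau)=o(\tau^\theta)$ to $\sum_k\omega_k^{-\theta}\chi(\omega_k\tau)$. So the sum in \eqref{eq:area} is at least a positive multiple of $\tau^\theta$ for small $\tau$, and it suffices to take $m$ large.

For $m=1$, restrict to $\theta\in[1/2,1)$, and fix $b$ so large that $\epsilon\le\min\{\frac16,\frac\kappa{4(1+\kappa)}\}$ throughout this range. We have $\chi(x)\ge\kappa\min\{2,x\}-O_\kappa(\min\{1,x^2\})$. The right side of \eqref{eq:area} is then at least $\frac\kappa2W(\tau)-C'\tau^\theta$, with $C'$ independent of $\theta$. Also $\liminf_{\tau\to0}\tau^{-\theta}W(\tau)\ge\sum_{j\ge1}b^{-j(1-\theta)}$, which tends to infinity as $\theta\uparrow1$. Every $\theta$ close enough to $1$ therefore works.

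\textbf{Step C: The last coordinate.} For small $a>0$, define
\[
p(t)=\Big(az(t),\ \sqrt{1-a^2\big(\|z(t)\|^2+2\kappa H(t)\big)}\Big)\in\cB(0,2).
\]
Then $\|p(t)\|^2=1-2a^2\kappa H(t)$, so $q_0(p(s),p(t))=a^2\kappa A(s,t)$. The last coordinate has increments $O(a^2\tau^{\theta/2})$. Hence, for $a$ small enough and $\tau\le\tau_0$,
\[
q_0(p(s),p(t))-\tfrac12\|\Delta p\|^2\ge\big(c_0a^2-O(a^4)\big)\tau^\theta\ge0 .
\]

\textbf{Step D: Sampling.} Let $l\ge0$ be the least integer with $N\pi/\omega_l\le\tau_0$, so that $\omega_l=\Theta(N)$. Put $p_j=p(j\pi/\omega_l)$. The two bounds on $q_0$ follow from Step C and $A(s,t)=O(\tau^\theta)$. Over one step, $|\Delta u_l|=2\omega_l^{-\theta/2}$. In the same coordinate, the higher frequencies change by at most $2\epsilon\omega_l^{-\theta/2}$ in total, and the lower ones by at most $\pi\epsilon\omega_l^{-\theta/2}$. Since $\epsilon\le1/6$, we get $\|p_{j+1}-p_j\|\ge a\omega_l^{-\theta/2}$.
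\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sclb}]
Choose $\theta\in(\beta,1)$ with $1-\theta/2\ge\alpha'$, and take the points of Lemma \ref{lem:curve}. Let $P_k=\operatorname{conv}\{p_k,\dots,p_N\}$ and $z_k=(p_k,p_k)$. The function $q_0(p_k,\cdot)-\frac12\|\cdot-p_k\|^2$ is affine, and hence non-negative on $P_k$. So $(z_k,x)$ is a chain for every $x\in P_k\times P_k$.

In period $k=0,\dots,N$, present $P_k\times P_k$ for $\tau_k=\Lambda^k\lceil36RN^\theta/c_1\rceil$ rounds, where $\Lambda\ge2$ is an integer constant chosen below. Then repeat the last set. When $T/R$ is large, all periods fit in the horizon for some $N=\Theta(\log(T/R))$.

Fix $k$, freeze the input after period $k$, and use the deviation $z_k$. Each round from period $k$ onward contributes $q(z_k,x_t)\ge\frac12\|x_t-z_k\|^2$ to the total regret against $z_k$. By Lemma \ref{lem:three}, a round of period $j<k$ contributes at least $-(1+\kappa^2)q(z_j,z_k)$. Some round $t_k$ of period $k$ therefore satisfies
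\[
\E\|x_{t_k}-z_k\|^2\le\frac{2R}{\tau_k}+4(1+\kappa^2)C_1N^{-\theta}\sum_{a\ge1}a\Lambda^{-a}\le\frac{c_1N^{-\theta}}9 ,
\]
provided $\Lambda$ is large enough. The same inequality holds on the unfrozen input, since the two inputs agree up to $t_k$. By the triangle inequality, $\E\|x_{t_{k+1}}-x_{t_k}\|\ge\frac13\sqrt{c_1}\,N^{-\theta/2}$. Summing over $k$,
\[
\E M_\cA(T)\ge\tfrac13\sqrt{c_1}\,N^{1-\theta/2}=\Omega\big((\log(T/R))^{\alpha'}\big).
\]
For the last assertion, take $m=1$ and $\theta<1$ close to $1$, so that $1-\theta/2>1/2$.
\end{proof}

\end{document}
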